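# A First-Letter Proof of the Taylor Reformulation of Integrated Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2021a) express seven attribution methods through the Taylor terms of the model. Their main theorem says that Integrated Gradients gives feature $i$ the fraction $k_i/(k_1+\dots+k_n)$ of the term with exponents $(k_1,\dots,k_n)$. Existing proofs differentiate a parameter integral to all orders, or integrate monomials and pass a limit under the integral. We give a proof with neither step. The asserted series is the Maclaurin series of one function of one variable, and the weight is the fraction of the rearrangements of a word that begin with the letter $i$. For analytic models, this proves the formula whenever its series converges. It also gives the exact error of each feature at every finite order. Examples show that neither analyticity nor convergence can be dropped.

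## 1 Introduction

An attribution method explains a prediction by giving a score to every input feature. Such methods come from very different ideas, and Deng et al. (2021a) made seven of them comparable by determining which Taylor terms each method hands to which feature.

Five of these reformulations follow by substitution into Taylor's formula. The substantial one, their Theorem 5, concerns Integrated Gradients (Sundararajan, Taly, and Yan 2017), and the last is its average over baselines. A proof of Theorem 5 has to answer two questions: **Weight**: *why does feature $i$ receive the fraction $k_i/(k_1+\dots+k_n)$?* **Summation**: *why do these shares add up to the attribution?*

The original proof finds the weight by computing all mixed derivatives of an integral with $n$ parameters and dividing two multinomial coefficients. It takes summation for granted. The simplest proof we know comes from Lundstrom and Razaviyayn (2023, 2025). It evaluates the method on monomials, extends to polynomials by linearity, and reaches the model through uniform convergence of the gradients of its Taylor polynomials.

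In this paper, we stop the path integral at time $t$ and expand in $t$ alone. Let $D=D_1+\dots+D_n$ be the derivative along the path, split by feature. The output has $m$-th derivative $D^mf$, while the stopped integral of feature $i$ has $m$-th derivative $D^{m-1}D_if$. Hence *Integrated Gradients gives each ordered product of derivatives to the feature differentiated first*. The weight follows by symmetry, and summation becomes a question about one function of one variable.

Our contributions are as follows:

- We prove the reformulation without evaluating any integral and without moving a derivative or a limit under an integral sign.
- The same proof gives a per-feature error at each finite order. For analytic models, it gives the infinite formula whenever the series in it converges.
- We include short derivations for the other six methods, so that the whole unification is proved here.

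## 2 The Taylor Framework in Ordered Form

Fix a model $f$, an input $x\in\mathbb R^n$ and a baseline $\tilde x$, and put $\Delta=\tilde x-x$. The *path* is the segment $\{x+t\Delta:0\le t\le1\}$. As in Deng et al. (2021a), we expand at $x$. Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $D_j$, $D$ | The operators $\Delta_j\partial_j$ and $\sum_jD_j$, with $\Delta$ held fixed |
| $T_k$ | Taylor term with exponent vector $k$ |
| $T_i^\alpha$, $T_i^{\gamma_d}$ | First-order and high-order independent terms of feature $i$ |
| $T^\alpha$, $T^\gamma$ | Sums of all first-order and all high-order terms |
| $\epsilon_K$, $\epsilon_{i,K}$ | Errors at order $K$ for the output and for feature $i$ |
| $a_i$ | Attribution of feature $i$ |

*Table 1: Main symbols.*

### 2.1 Taylor Terms as Sums over Words

For any $C^1$ function $h$, the chain rule reads

$$\frac{d}{dt}\,h(x+t\Delta)=(Dh)(x+t\Delta).\tag{1}$$

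The Taylor expansion of order $K\ge1$, with its error $\epsilon_K$, is

$$f(\tilde x)-f(x)=\sum_{m=1}^K\frac{D^mf(x)}{m!}+\epsilon_K.\tag{2}$$

Multiplying out $D^m$ writes the $m$-th summand as a sum over *words* $(j_1,\dots,j_m)\in\{1,\dots,n\}^m$, where a word has the *value*

$$\frac1{m!}\,D_{j_m}\cdots D_{j_1}f(x).$$

The *type* of a word is $k=(k_1,\dots,k_n)$, where $k_j$ counts the letter $j$. We write $|k|=\sum_jk_j=m$. Partial derivatives commute, so words of the same type have the same value. Their total is the usual Taylor term

$$T_k=\frac1{m!}\binom{m}{k_1,\dots,k_n}\,\partial_1^{k_1}\cdots\partial_n^{k_n}f(x)\;\Delta_1^{k_1}\cdots\Delta_n^{k_n}.$$

A type is *independent* if it uses a single letter, and *interactive* otherwise. We put $T_i^\alpha=D_if(x)$ and $T^\alpha=Df(x)$. The sum of the $T_k$ with $2\le|k|\le K$ is $T^\gamma$, and the part of it using only the letter $i$ is $T_i^{\gamma_d}$.

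### 2.2 Finite and Infinite Expansions

Statements at order $K$ assume that $f$ is $C^{K+1}$ near the path. We call $f$ *analytic along the path* if it is $C^1$ near the path and real analytic near each point of the path, except possibly $\tilde x$. Networks built from affine maps and sigmoid, tanh or softplus activations have this property on every path. ReLU networks are outside the scope, as they are for Deng et al. Infinite series are summed by increasing order.

We use two textbook facts about a function $A$ of one variable.

**(F1)** If $A$ is $C^{K+1}$ on $[0,1]$, then
$$A(1)=\sum_{m=0}^K\frac{A^{(m)}(0)}{m!}+\frac1{K!}\int_0^1(1-t)^KA^{(K+1)}(t)\,dt.$$

**(F2)** Let $A$ be continuous on $[0,1]$ and analytic near each point of $[0,1)$. If $\sum_{m\ge0}A^{(m)}(0)/m!$ converges, then its sum is $A(1)$.

The first is Taylor's theorem. For the second, the Maclaurin series has radius at least $1$, so it equals $A$ on $[0,1)$ by the identity theorem. Abel's limit theorem extends the equality to $t=1$.

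## 3 Revisiting the Taylor Reformulations

We state the reformulations, compare the proofs, and then examine the hypotheses.

### 3.1 Statements of the Reformulations

The theorems are numbered as in Deng et al. (2021a), and all proofs are in Appendix A. Attributions explain $f(x)-f(\tilde x)$, whereas (2) expands its negative. We display the resulting minus sign, which appears in their proof of Theorem 5 but not in their statements.

Theorems 2–4 are stated at order $K$. They also hold with $K=\infty$ and no error term if $f$ is analytic along the path and the series in (2) converges.

**Gradient\*Input.** This method (Shrikumar et al. 2016) sets $a_i=x_i\,\partial_if(x)$.

**Theorem 1.** *With baseline $\tilde x=0$, Gradient\*Input satisfies $a_i=-T_i^\alpha$.*

**Occlusion-1 and Occlusion-patch.** Here $\tilde x$ is obtained from $x$ by setting a patch $P\ni i$ of features to zero, and $a_i=f(x)-f(\tilde x)$ (Zeiler and Fergus 2014). Occlusion-1 is the case $P=\{i\}$.

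**Theorem 2.** *Occlusion-1 satisfies $a_i=-(T_i^\alpha+T_i^{\gamma_d}+\epsilon_K)$.*

**Theorem 3.** *Occlusion-patch satisfies $a_i=-(\sum_kT_k+\epsilon_K)$, summed over the types with $1\le|k|\le K$ that use only letters in $P$.*

**DeepLIFT and $\epsilon$-LRP.** These methods (Shrikumar, Greenside, and Kundaje 2017; Bach et al. 2015) treat one neuron $f(y)=\sigma(w\cdot y+b)$ at a time. Following Deng et al., we take the relevance of the neuron to be $R=f(x)-f(\tilde x)$. DeepLIFT Rescale passes $r_iR$ to input $i$, and $\epsilon$-LRP, with $\tilde x=0$ and stabilizer $\eta$, passes $q_iR$. The ratios, whose denominators are assumed nonzero, are

$$r_i=\frac{w_i\Delta_i}{w\cdot\Delta},\qquad q_i=\frac{w_ix_i}{w\cdot x+b+\eta\,\mathrm{sign}(w\cdot x+b)}.$$

**Theorem 4.** *The relevance passed to input $i$ is $-\big(T_i^\alpha+r_i(T^\gamma+\epsilon_K)\big)$ for DeepLIFT, and $-q_i(T^\alpha+T^\gamma+\epsilon_K)$ for $\epsilon$-LRP.*

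**Integrated Gradients.** The attribution is

$$a_i=(x_i-\tilde x_i)\int_0^1\partial_if\big(\tilde x+\alpha(x-\tilde x)\big)\,d\alpha=-\int_0^1(D_if)(x+s\Delta)\,ds,\tag{3}$$

where $s=1-\alpha$.

**Theorem 5 (main theorem).**

*(a) If $f$ is analytic along the path, then*

$$a_i=-\sum_{m=1}^\infty\ \sum_{|k|=m}\frac{k_i}{m}\,T_k\tag{4}$$

*whenever the series converges. In particular, (4) holds if $\sum_k|T_k|<\infty$.*

*(b) If $f$ is $C^{K+1}$ near the path, then*

$$a_i=-\sum_{m=1}^K\ \sum_{|k|=m}\frac{k_i}{m}\,T_k-\epsilon_{i,K},\qquad \epsilon_{i,K}=\frac1{K!}\int_0^1(1-t)^K(D^KD_if)(x+t\Delta)\,dt.$$

*Thus, for any smooth $f$, formula (4) holds exactly when $\epsilon_{i,K}\to0$.*

An independent type has weight $1$ if its letter is $i$, and weight $0$ otherwise. Separating these types in (4) gives the form stated by Deng et al.:

$$-a_i=T_i^\alpha+T_i^{\gamma_d}+a_i^{\gamma_t},\qquad a_i^{\gamma_t}=\sum_{k\text{ interactive}}\frac{k_i}{|k|}\,T_k.$$

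By part (a), this holds for analytic models whenever the two series $T_i^{\gamma_d}$ and $a_i^{\gamma_t}$ converge. Exchanging $x$ and $\tilde x$ negates (3), so the theorem also gives the expansion at the baseline, with no minus sign.

At second order, the interaction of $i$ and $j$ consists of the words $ij$ and $ji$, and each feature takes one. At third order, the term in $\Delta_i^2\Delta_j$ consists of $iij$, $iji$ and $jii$, and feature $i$ takes two of the three.

**Expected Gradients.** This method (Erion et al. 2019) is the mean $a_i^{EG}=\mathbb E[a_i]$ of (3) over a random baseline. We assume that $a_i$ is integrable.

**Corollary.** *If Theorem 5(a) applies to almost every baseline, then $a_i^{EG}$ is the expectation of the right side of (4). If $f\in C^{K+1}(\mathbb R^n)$ and $\mathbb E\|\Delta\|^K<\infty$, then*

$$a_i^{EG}=-\sum_{1\le|k|\le K}\frac{k_i}{|k|}\,\mathbb E[T_k]-\mathbb E[\epsilon_{i,K}].$$

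### 3.2 Comparison of the Proofs

| | Deng et al. | Lundstrom and Razaviyayn | This paper |
|---|---|---|---|
| Object expanded | An integral with $n$ parameters | The model, in $n$ variables | One function of one variable |
| Integrals evaluated | One for each order | One for each monomial | None |
| Origin of the weight | Ratio of multinomial coefficients | Power rule, then integration | Symmetry of positions in a word |
| Moved under the integral | Derivatives of all orders | A limit of gradients | Nothing |
| Convergence used | Left implicit | Uniform convergence of Taylor gradients | Convergence of the numerical series (4) |

*Table 2: Ingredients of three proofs of Theorem 5.*

For polynomial models, the monomial calculation is already about as short as our argument. The saving is in the passage to general models: we never approximate $f$, so we need no continuity theorem for the method.

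No generality is lost. The original proof assumes that $G(\delta)=\int_0^1\partial_if(x+s\delta)\,ds$ equals its Taylor series about $0$ at $\delta=\Delta$. Our stopped integral is $A(t)=t\Delta_iG(t\Delta)$, so this assumption gives $\epsilon_{i,K}\to0$, and part (b) applies. The monomial proof concerns analytic models for which (4) converges, and part (a) covers all of these.

### 3.3 Three Examples on the Hypotheses

**First example: convergence cannot be dropped.** Let $\sigma$ be the logistic function, $f(y)=\sigma(4y_1)-\sigma(4y_2)$, $x=(0,0)$ and $\tilde x=(1,1)$. The model is analytic on $\mathbb R^2$ and vanishes on the path, so $\epsilon_K=0$ for every $K$. For $i=1$, the series in (4) is the Maclaurin series of $\sigma(4t)-\frac12$ at $t=1$. This function has complex poles of modulus $\pi/4<1$, so the series diverges. Even zero approximation error for the output therefore does not control the errors of individual features.

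**Second example: analyticity cannot be dropped.** Let $f(y)=e^{-1/y^2}$ with $f(0)=0$, and let $x=0$, $\tilde x=1$. The model is smooth and every $T_k$ vanishes, but $a_1=-1/e$.

**Third example: uniform convergence of gradients is unnecessary.** Let $f(y)=\log(1+y)$, $x=0$ and $\tilde x=1$. The derivatives $\sum_{m<K}(-y)^m$ of the Taylor polynomials diverge at the baseline. The series $\sum_{m\ge1}(-1)^{m-1}/m$ in (4) converges, so Theorem 5(a) still applies.

## 4 Related Work

The reformulations are due to Deng et al. (2021a), and were extended to fourteen methods by Deng et al. (2021b, 2023). Lundstrom and Razaviyayn (2023, 2025) characterize Integrated Gradients by its action on monomials and its continuity under Taylor approximation. These two properties give the closest earlier proof. By our first example, the continuity property needs a convergence assumption beyond real analyticity.

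The tools used here are classical. Restricting to a line and multiplying out $D^m$ is the standard proof of the multivariate Taylor formula. Reading a share as the chance of occupying a given place in a random order goes back to Shapley (1953). Integrated Gradients is the diagonal formula of Aumann and Shapley (1974), and the equal split of multilinear terms is contained in Owen (1972). The averaged gradient in (3) is also a discrete gradient in numerical analysis, where Taylor expansions of such objects are standard (see Eidnes 2020). We claim only the arrangement of these tools into a shorter proof with explicit hypotheses.

## 5 Conclusion and Future Work

When Taylor terms are kept in ordered form, Integrated Gradients gives each word to its first letter. The fractional weights appear only when words of equal type are collected. This observation proves the finite and infinite reformulations together. It would be useful to measure the errors $\epsilon_{i,K}$ on trained networks, since they can be large even when $\epsilon_K$ vanishes.

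## Appendix A: Proofs of the Theorems

**Proof of Theorem 1.** Here $\Delta=-x$, so $T_i^\alpha=-x_i\,\partial_if(x)$. ∎

**Proof of Theorems 2 and 3.** For $j\notin P$ we have $D_j=0$. Hence only words with all letters in $P$ contribute to (2), whose left side is $-a_i$. ∎

**Proof of Theorem 4.** By (2), $R=-(T^\alpha+T^\gamma+\epsilon_K)$. Multiply by $r_i$ or by $q_i$, and note that $r_iT^\alpha=\sigma'(w\cdot x+b)\,w_i\Delta_i=T_i^\alpha$. ∎

For the infinite forms of Theorems 2–4, fact (F2) applied to $t\mapsto f(x+t\Delta)$ gives $\epsilon_K\to0$.

**Proof of Theorem 5.** Put

$$A(t)=\int_0^t(D_if)(x+s\Delta)\,ds,$$

so that $A(0)=0$ and $A(1)=-a_i$. By the fundamental theorem of calculus and (1),

$$A^{(m)}(t)=(D^{m-1}D_if)(x+t\Delta)\qquad(m\ge1)$$

wherever $f$ is $C^m$. Thus $A^{(m)}(0)/m!$ is the total value of the words of length $m$ that begin with $i$.

Among the words of type $k$, each of the $m$ positions carries the letter $i$ equally often, since swapping two positions permutes these words. Each word contains $i$ exactly $k_i$ times, so the fraction beginning with $i$ is $k_i/m$. These words have equal values with total $T_k$, and therefore

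$$\frac{A^{(m)}(0)}{m!}=\sum_{|k|=m}\frac{k_i}{m}\,T_k.$$

In case (a), $A$ is continuous on $[0,1]$ and analytic near each point of $[0,1)$, so (F2) gives (4). In case (b), $A$ is $C^{K+1}$, so (F1) gives the stated formula. ∎

**Proof of the Corollary.** Take expectations in Theorem 5(a) and 5(b), respectively. In the second case, each $T_k$ is a constant times a monomial in $\Delta$ of degree at most $K$, so it is integrable. Then $\epsilon_{i,K}$ is integrable as a finite linear combination of $a_i$ and these $T_k$. ∎
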